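\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Power of Prediction under a Migration Budget:\\ Minimax Service Placement for Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing, a service follows its user by migrating among edge nodes, and the operator limits how often it may do so. Forecasts are used to spend this budget well, but the usual Lyapunov guarantees do not say what a forecast is worth. We answer this question for unit migration costs and arbitrary bounded latencies fixed in advance. There are $N$ nodes and $T$ slots, regret is measured against the best offline schedule with $k$ migrations, and the predictor has a known bound on its mean error at each lead time. We give an explicit function $R(S)$ of these data and a randomized algorithm that has regret $O(R(S))$ and never migrates more than $O(S)$ times. This is optimal up to universal constant factors in regret and budget whenever $k\le S\le T/4$ and the predictor's range is at most $kT/(2S)$. For exact forecasts over $W$ slots and a budget $B$ with $k\log N\ll B\ll T/W$, the minimax regret is $\Theta(kT\log N/B)\,2^{-\Theta(W/W^*)}$, where $W^*=kT\log N/B^2$. Thus windows shorter than $W^*$ gain only a constant factor, and longer ones gain exponentially. Deterministic algorithms have linear regret throughout this range. The upper bound extends to metric migration costs, with one more factor of $\log N$ in the complexity of the benchmark and a budget that holds in expectation.
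\end{abstract}

\section{INTRODUCTION}
Interactive mobile applications need response times that a remote cloud cannot offer. Mobile edge computing (MEC) therefore hosts a user's service on a node near a base station. When the user moves or the load changes, another node may become faster. Moving the service there consumes bandwidth and energy, so the operator works under a migration budget.

Ma, Zhou and Chen \cite{MZC} proposed to spend this budget with the help of mobility prediction. Their predictive service placement (\textbf{PSP}) algorithm prices migrations by a virtual queue and solves a shortest-path problem on each frame of predicted slots. In their experiments prediction lowers latency, although the longest window performs worst because its forecasts are poor. Their performance bounds, however, depend on neither the window nor the prediction error. The question behind their work therefore remains: given a budget and a predictor whose error grows with the lead time, how small can the latency be made?

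We determine the minimax answer, with no stochastic model of mobility. Latencies lie in $[0,1]$ and are fixed in advance, each migration costs one unit, and the benchmark is the best offline schedule with $k\ge1$ migrations. Put $K=k\lfloor\log_2N\rfloor$. Let $W_j$ be the number of slots, counting the current one, over which the predictor's mean error is guaranteed to be below $2^{-j}$. For a budget parameter $S$, define
\begin{equation}\label{eq:J}
J=\max\Big\{m\in\mathbb Z_{\ge0}:\ km\le S,\ \sum_{\substack{1\le j\le m\\ W_j<T/S}}\frac1{W_j}\le\frac{S^2}{KT}\Big\},
\qquad R(S)=\min\Big\{T,\frac{KT}{S}\Big\}\,2^{-J}.
\end{equation}
In words, the $j$-th halving of the regret costs $1/W_j$ out of a total of $S^2/(KT)$. This cost is waived if $W_j\ge T/S$, and there are at most $S/k$ halvings. Our contributions are the following.
\begin{itemize}
\item We design a randomized predictive service placement (\textbf{RPSP}) algorithm. Given $T$, $k$, $S$ and the error bounds, it has regret at most $4R(S)$ and makes $O(S)$ migrations on every sample path. If the forecasts violate their error bounds, its regret is still $O(KT/S)$ (Theorem~\ref{thm:up}).
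\item We prove that every algorithm using a small constant fraction of $S$ migrations, even in expectation, has regret $\Omega(R(S))$. This holds for every error profile, provided $k\le S\le T/4$ and $W_1\le kT/(2S)$ (Theorem~\ref{thm:low}).
\item We identify the critical window for exact forecasts. For a budget $B$ with $K\ll B\ll T/W$ it is $KT/B^2$, far shorter than the mean time $T/B$ between migrations (Corollary~\ref{cor:exact}). Every deterministic algorithm, including \textbf{PSP}, needs a window of order $T/B$ to obtain sublinear regret within the budget (Theorem~\ref{thm:det}).
\item We extend the upper bound to metric migration costs, with $K=O(k\log^2N)$ and a budget in expectation (Theorem~\ref{thm:metric}).
\end{itemize}

Section II reviews related work and Section III states the model. Section IV prepares a placement rule that uses no forecasts. Section V presents and analyzes \textbf{RPSP}, and Section VI proves the lower bound. Section VII treats metric costs, Section VIII evaluates the bounds for specific predictors, and Section IX concludes.

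\section{RELATED WORK}
Earlier results can be grouped by what is known about the future: nothing, an exact window, or noisy forecasts.

Without prediction, budgeted placement has been treated by Lyapunov optimization \cite{OZC}. For arbitrary sequences, the closest result is that of Altschuler and Talwar \cite{AT}. They consider $N$ experts, $S$ switches, a fixed benchmark, and losses revealed after each decision. Up to logarithmic factors, their minimax regret is $\min\{T,T\log N/S\}$ for $S\le\sqrt{T\log N}$ and $\sqrt{T\log N}$ for larger $S$. Convex losses are treated in \cite{SK}. Patel \cite{Patel} considers a moving benchmark and uses a square wave to show that regret is linear when the budget is a small fraction of the benchmark's movement. These works do not consider forecasts.

With an exact window, switching is usually a term of the objective. Li, Qu and Li \cite{LQL} prove that regret then decays exponentially in the window for strongly convex costs with quadratic switching. Our problem has no curvature, and its rate of decay is set by the budget.

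With noisy forecasts, Wang \emph{et al.} \cite{Wang} choose the window for service placement by minimizing an upper bound on the total cost. Smoothed convex optimization with multi-step prediction errors is analyzed in \cite{Chen,LiLi}. Again there is no budget. The combination of a budget with limited prediction is the setting of \cite{MZC}, and we know of no earlier minimax characterization for it.

Several of our ingredients are borrowed. Russo \emph{et al.} \cite{Russo} showed that playing the best action on a random fraction of rounds cancels a term in the regret of Hedge; see also \cite{Bhaskara}. Switching is free in their model. Lemma~\ref{lem:learn} is a version of the shifted-entropy algorithm for metrical task systems \cite{BCNS,BCLL}, and work functions come from the same literature \cite{BLS}. Our rounding is related to the shrinking dartboard \cite{GVW}. Geometrically rising prices, and hard instances whose stakes rise in stages, are standard in online allocation \cite{AAP,ISSS}. The random-sign rounds of Section VI follow \cite{BPS}.

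The new step in the algorithm is Lemma~\ref{lem:phase}. It shows that following a shortest-path plan on a small random fraction of its segments lowers the regret bound in proportion to \emph{all} the movement, including the learner's own. This surplus pays for the next price level, which can use a coarser and longer forecast. The lower bound shows that the costs of these levels must add up as in \eqref{eq:J}.

\section{PROBLEM FORMULATION}
\subsection{Service Placement and QoS Model}
There are $N\ge2$ MEC nodes and slots $t=1,\dots,T$. Hosting the service on node $i$ in slot $t$ gives latency $H_i(t)\in[0,1]$. A \emph{schedule} is a sequence of nodes $u=(u_1,\dots,u_T)$, and its latency is $L(u)=\sum_tH_{u_t}(t)$. The first node is chosen freely.

\subsection{Migration Cost Model}
The migration cost of $u$ is $E(u)=\sum_{t\ge2}P_{u_{t-1}u_t}$. Except in Section VII, $P_{ii'}=1$ for $i\ne i'$ and $P_{ii}=0$, so $E(u)$ counts migrations. For an interval $I$, we write $L_I(u)$ and $E_I(u)$ for these quantities on the restriction of $u$ to $I$.

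\subsection{Prediction Model}
For each \emph{lead} $w\in\{0,\dots,T-1\}$, a forecast $\hat H^w(t)\in[0,1]^N$ of $H(t)$ is revealed at the start of slot $\max\{1,t-w\}$. As in \cite{MZC}, the current slot is observed before the decision, so $\hat H^0=H$. An \emph{instance} consists of all latencies and forecasts. It is fixed in advance and does not depend on the algorithm's random choices.

An \emph{error profile} is a sequence $0=\delta_0\le\delta_1\le\dots\le\delta_{T-1}\le1/2$. An instance is \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac1T\sum_{t=1}^T\|\hat H^w(t)-H(t)\|_\infty\le\delta_w\qquad\text{for all }w.
\end{equation}
This covers a predictor that is always accurate to within $\delta_w$, and also one that is exact except on a fraction $\delta_w$ of the slots. The value $\delta_w=1/2$ carries no information, since the constant forecast $1/2$ attains it. For $j\ge1$ put
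\[
W_j=|\{w:\delta_w<2^{-j}\}|,\qquad n_j=T/W_j.
\]
Then $W_1\ge W_2\ge\dots\ge1$. We call $W=W_1$ the \emph{range} of the predictor.

\subsection{Problem Formulation}
Fix an integer $k\ge1$. An online algorithm knows $N$, $T$, $k$, its budget and the profile. It picks a node $x_t$ from what has been revealed by the start of slot $t$. Its \emph{regret} on an instance is
\[
\Ex L(x)-\min\{L(u):E(u)\le k\}.
\]
Let $\mathrm{Reg}^*(B)$ be the infimum, over algorithms with $E(x)\le B$ on every sample path, of the worst regret over admissible instances.

Throughout, $S\ge1$ is an integer, $\mu=\min\{1,K/S\}$, and $R=R(S)=\mu T2^{-J}$. Definition \eqref{eq:J} says that $J$ is the largest integer with
\begin{equation}\label{eq:J2}
kJ\le S\qquad\text{and}\qquad K\sum_{j\le J,\ n_j>S}n_j\le S^2.
\end{equation}
For a sequence of distributions $p(t)$ on the nodes, we write $d_t=\frac12\|p(t)-p(t-1)\|_1$. We make no attempt to optimize constants.

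\section{BENCHMARK: SERVICE PLACEMENT WITHOUT PREDICTION}
This section gives a rule that moves a distribution over the nodes slowly, and a way to turn the distribution into a placement.

\subsection{A Fractional Learner}
The learner has a rate $\beta>0$ and sees a cost vector $c(t)\ge0$ before acting in slot $t$. It starts from $y_i=2/N$ and sets
\begin{equation}\label{eq:learner}
y_i(t)=\max\big\{1/N,\ z_t\,y_i(t-1)e^{-\beta c_i(t)}\big\},\qquad p_i(t)=y_i(t)-1/N,
\end{equation}
where $z_t\ge1$ is chosen so that $\sum_iy_i(t)=2$. Such a value exists because the sum is continuous in $z_t$, is at most $2$ at $z_t=1$, and is unbounded. Hence $p(t)$ is a distribution.

\begin{lemma}\label{lem:learn}
Run the learner on an interval $I$. Let $u$ satisfy $E_I(u)\le k$, and put $\Lambda=\beta\sum_{t\in I}c_{u_t}(t)+3K$. Then
\[
\sum_{t\in I}\ip{p(t)}{c(t)}\le\Lambda/\beta,\qquad\sum_{t\in I}d_t\le2\Lambda.
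\]
\end{lemma}
\begin{proof}
Let $\Delta_i(t)=\ln(y_i(t)/y_i(t-1))$. By \eqref{eq:learner}, $\ln z_t\le\beta c_i(t)+\Delta_i(t)$, with equality if $p_i(t)>0$. Take $i=u_t$ and sum over $t$. Since $1/N\le y_i\le1+1/N$, the terms $\Delta_{u_t}(t)$ contribute at most $\ln(N+1)$ on each of the at most $k+1$ constant pieces of $u$. As $(k+1)\ln(N+1)\le3K$, we get $\sum_t\ln z_t\le\Lambda$.

By the equality case and the nonnegativity of relative entropy,
\[
\beta\ip{p(t)}{c(t)}=\ln z_t-\sum_iy_i(t)\Delta_i(t)+\frac1N\sum_i\Delta_i(t)\le\ln z_t+\frac1N\sum_i\Delta_i(t).
\]
The last terms sum over $t$ to $\frac1N\sum_i\ln(Ny_i/2)$ at the final $y$, which is at most $0$ by concavity. This proves the first bound.

If $y_i(t)>y_i(t-1)$, then $y_i(t)>1/N$ and so $y_i(t)\le z_ty_i(t-1)$. Therefore $d_t=\sum_i[y_i(t)-y_i(t-1)]^+\le2(1-1/z_t)\le2\ln z_t$, which proves the second.
\end{proof}

The \emph{benchmark rule} runs the learner with $c=H$ and $\beta=S/T$ if $K<S$, and keeps $p$ constant otherwise. By Lemma~\ref{lem:learn}, when it is run on any interval $I$ and $E_I(u)\le k$,
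\begin{equation}\label{eq:bench}
\sum_{t\in I}\ip{p(t)}{H(t)}-L_I(u)\le3\mu T,\qquad\sum_{t\in I}d_t\le8S.
\end{equation}

\subsection{From Distributions to Placements}
To enforce a budget on every sample path, we need the number of migrations to have an exponential tail.

\begin{lemma}\label{lem:round}
Let $p(1),\dots,p(T)$ be a deterministic sequence revealed online, and let $D=\sum_{t\ge2}d_t$. One can generate online a schedule $a$ such that $a_t$ has law $p(t)$ and $\Ex(8/7)^{E(a)}\le2^{4D+1}$.
\end{lemma}
\begin{proof}
Draw $a_1$ from $p(1)$. For $t\ge2$ put $d=d_t$ and $m_i=\min\{p_i(t-1),p_i(t)\}$. If $a_{t-1}=i$, keep it with probability $(1-d)m_i/p_i(t-1)$. Otherwise \emph{redraw}: with probability $1/(2-d)$ take a \emph{fresh} sample from $p(t)$, and with the remaining probability sample from $(p(t)-m)/d$. If $a_{t-1}$ has law $p(t-1)$, a redraw has probability $1-(1-d)^2=d(2-d)$. Then $a_t$ has law
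\[
(1-d)m+d\,p(t)+(1-d)(p(t)-m)=p(t).
\]

Split $\{2,\dots,T\}$ greedily into intervals in which the $d_t$, apart from the first, sum to at most $1/4$. There are at most $4D+1$ intervals. A redraw is fresh with probability at least $1/2$. After a fresh redraw the later states have laws $p(\cdot)$ regardless of the past, so another redraw occurs in the same interval with probability at most $2\cdot\frac14$. Thus each redraw is the last of its interval with conditional probability at least $1/4$.

Given the earlier intervals, the number of redraws in an interval is therefore dominated by a geometric variable $G\ge1$ with parameter $1/4$. Since $\Ex(8/7)^G=2$ and every migration is a redraw, the claim follows.
\end{proof}

\section{PREDICTIVE SERVICE PLACEMENT}
An algorithm that follows a new plan in every frame may have to migrate at every frame boundary. When the window is short, the budget does not allow this. \textbf{RPSP} instead keeps the service at a slowly moving \emph{anchor}, and follows the plan only on randomly selected segments.

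\subsection{Frame-based Planning}
\textbf{RPSP} runs in phases. A phase has a precision level $j$, a migration price $\lambda>0$ and a probability $\theta\in(0,1]$. It uses the forecast $\hat H=\hat H^{W_j-1}$. From the first slot $s$ of the phase, time is cut into frames of $W_j$ slots, truncated at $T$. At the start of a frame $F$, the forecasts $\hat H(t)$ for $t\in F$ are known. The \emph{plan} $\pi$ on $F$ minimizes
\[
\sum_{t\in F}\hat H_{v_t}(t)+\lambda E_F(v)
\]
over all schedules $v$ on $F$, with ties broken in a fixed way. This is the shortest-path problem of \cite{MZC}, with a free initial node.

Let $I=[s,e]$ be any initial part of the phase. It may end inside a frame. Let $M^\pi$ be the migration cost of $\pi$ on $I$, not counting migrations between frames. Put
\[
V=\min_v\{L_I(v)+\lambda E_I(v)\},\qquad\mathcal E=\sum_{t\in I}\|\hat H(t)-H(t)\|_\infty.
\]

\begin{lemma}\label{lem:plan}
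$L_I(\pi)+\lambda M^\pi\le V+\lambda+2\mathcal E$.
\end{lemma}
\begin{proof}
Let $v$ attain $V$. On each frame contained in $I$, the forecast objective of $\pi$ is at most that of $v$. If the last frame $F$ is only partly in $I$, compare $\pi$ with the schedule that follows $v$ on $F\cap I$ and $\pi$ on the rest of $F$. This shows that the forecast objective of $\pi$ on $F\cap I$ exceeds that of $v$ by at most $\lambda$. Add these inequalities. Replacing $\hat H$ by $H$ changes each side by at most $\mathcal E$.
\end{proof}

\subsection{Problem Transformation via the Work Function}
The anchor should react only to latency that the best priced schedule could avoid. Set $\phi(s-1)=0$ and
\begin{equation}\label{eq:work}
\phi_i(t)=\min_{i'}\{\phi_{i'}(t-1)+H_{i'}(t)+\lambda P_{i'i}\},\qquad c_i(t)=H_i(t)+\phi_i(t-1)-\phi_i(t).
\end{equation}
No forecasts enter \eqref{eq:work}. Taking $i'=i$ shows $c(t)\ge0$. By induction, $\phi_i(t)$ is the minimum of $L_{[s,t]}(v)+\lambda E_{[s,t]}(v)+\lambda P_{v_ti}$ over schedules $v$. Hence $|\phi_i(t)-\phi_{i'}(t)|\le\lambda P_{ii'}$ and $V\le\phi_i(e)\le V+\lambda$. For any distributions $p(t)$, summation by parts gives
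\begin{equation}\label{eq:parts}
\sum_{t\in I}\ip{p(t)}{H(t)-c(t)}=\ip{p(e)}{\phi(e)}+\sum_{s<t\le e}\ip{p(t-1)-p(t)}{\phi(t-1)},
\end{equation}
and term $t$ of the last sum is at most $\lambda d_t$ in absolute value.

A phase operates as follows. If $\theta<1$, a new learner is run on the costs \eqref{eq:work} with $\beta=\theta/(4\lambda)$, and supplies $p(t)$. If $\theta=1$, $p(t)$ keeps its previous value, which is initially uniform. The anchor $a_t$ has law $p(t)$. A \emph{segment} is a maximal run of slots in one frame on which $\pi$ is constant. Each segment is selected with probability $\theta$, independently of everything else. The service is placed at $x_t=\pi_t$ on selected segments and at $x_t=a_t$ elsewhere.

Let $M^p=\sum_{s<t\le e}d_t$. Define the virtual queue of the phase, and its scale, by
\[
Q=M^p+\theta M^\pi,\qquad
\Gamma(\theta)=\begin{cases}14K/\theta,&\theta<1,\\2k,&\theta=1.\end{cases}
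\]
The queue does not depend on any random choice, and it grows by at most $2$ per slot.

\begin{lemma}\label{lem:phase}
For every $u$ with $E_I(u)\le k$,
\[
\Ex L_I(x)-L_I(u)\le\lambda\big(\Gamma(\theta)-Q\big)+2\theta\mathcal E.
\]
\end{lemma}
\begin{proof}
For $\theta=1$, combine Lemma~\ref{lem:plan} with $V\le L_I(u)+\lambda k$ and $k+1\le2k$.

Let $\theta<1$, and take $\Lambda$ from Lemma~\ref{lem:learn}. Applying \eqref{eq:parts} to the point masses at $u_t$ gives $\sum_{t\in I}c_{u_t}(t)\le L_I(u)-V+\lambda k$. Thus
\begin{equation}\label{eq:comp}
V+\Lambda/\beta\le L_I(u)+\lambda k+12\lambda K/\theta.
\end{equation}
Applying \eqref{eq:parts} to the learner gives $\Ex L_I(a)\le V+\lambda+\Lambda/\beta+\lambda M^p$. Since $\Ex L_I(x)=(1-\theta)\Ex L_I(a)+\theta L_I(\pi)$, Lemma~\ref{lem:plan} yields
\[
\Ex L_I(x)\le V+\lambda+(1-\theta)\Lambda/\beta+\lambda M^p-\theta\lambda M^\pi+2\theta\mathcal E.
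\]
By Lemma~\ref{lem:learn}, $\theta\Lambda/\beta=4\lambda\Lambda\ge2\lambda M^p$. The right side is therefore at most $V+\Lambda/\beta+\lambda-\lambda Q+2\theta\mathcal E$. Finally use \eqref{eq:comp} and $k+1\le2K/\theta$.
\end{proof}

\subsection{Randomized Predictive Service Placement Algorithm}
By Lemma~\ref{lem:phase}, a phase whose queue grows large has negative regret. The algorithm can then afford a higher price and a coarser forecast. For $r=0,\dots,J-1$ put
\begin{equation}\label{eq:par}
j_r=J-r,\qquad\theta_r=\min\{1,\ 2^r\mu,\ S/n_{j_r}\},\qquad\Gamma_r=\Gamma(\theta_r),\qquad\lambda_r=4^rR/\Gamma_r.
\end{equation}

\noindent\textbf{Algorithm 1 (RPSP).} Apply the following rules until slot $T$ has been served.
\begin{enumerate}
\item \emph{Phases.} For $r=0,\dots,J-1$, run a new phase with parameters $(j_r,\lambda_r,\theta_r)$. It is \emph{completed} at the end of the first slot in which $Q\ge12\Gamma_r$.
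\item \emph{Final phase.} Once all $J$ phases are completed, obtain $p(t)$ from a new run of the benchmark rule and set $x_t=a_t$.
\item \emph{Safeguard.} Before serving slot $t$ in phase $r$, compute the error $\mathcal E$ of the phase, including slot $t$. If it exceeds $2^{-j_r}T$, start the final phase in slot $t$.
\item \emph{Anchor.} Generate $a$ by applying Lemma~\ref{lem:round} to the whole sequence $p(1),\dots,p(T)$.
\item \emph{Cap.} After $2^{14}S$ migrations, leave the service where it is.
\end{enumerate}

\begin{theorem}\label{thm:up}
Assume unit migration costs. For every error profile and all integers $k,S\ge1$, \textbf{RPSP} makes at most $2^{14}S$ migrations on every sample path. Its regret is at most $4R(S)$ on every admissible instance, and at most $7\min\{T,KT/S\}$ on every instance.
\end{theorem}

\subsection{Performance Analysis of RPSP}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
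We first analyze the algorithm without the cap. The phase boundaries, the plans and the distributions $p(t)$ are determined by the instance, so Lemmas~\ref{lem:round} and~\ref{lem:phase} apply.

\emph{Latency.} Fix $u$ with $E(u)\le k$ and put $Z_r=4^rR$. By the safeguard, the slots served in phase $r$ satisfy
\[
\theta_r\mathcal E\le2^r\mu\cdot2^{r-J}T=Z_r.
\]
By Lemma~\ref{lem:phase}, the regret against $u$ in phase $r$ is at most $3Z_r-Z_rQ/\Gamma_r$. This is always at most $3Z_r$. For a completed phase it is at most $-9Z_r=3Z_r-3Z_{r+1}$. So the first $r$ phases, if completed, contribute at most $3R-3Z_r$ together.

If the horizon ends in a phase $r<J$, the total is at most $3R$. If all $J$ phases are completed, the final phase adds at most $3\mu T\le3Z_J$ by \eqref{eq:bench}, and the total is again at most $3R$. On an admissible instance these are the only cases, since $\delta_{W_j-1}<2^{-j}$. If the safeguard is triggered, the total is at most $3R+3\mu T\le6\mu T$.

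\emph{Queue lengths.} We bound $\sum_r\Gamma_r$ using \eqref{eq:J2}. Phases with $\theta_r=1$ contribute at most $2kJ\le2S$. If $\theta_r=2^r\mu<1$, then $\mu=K/S$ and $\Gamma_r=14S2^{-r}$, so these phases contribute at most $28S$. In the other phases $n_{j_r}>S$ and $\Gamma_r=14Kn_{j_r}/S$, so they contribute at most $14S$. The final queue $Q_r=M_r^p+\theta_rM_r^\pi$ of phase $r$ is at most $12\Gamma_r+2\le13\Gamma_r$. Hence
\begin{equation}\label{eq:Qsum}
\sum_rQ_r\le13\cdot44S=572S.
\end{equation}
If phase $r$ serves $T_r$ slots, these meet $f_r\le T_r/W_{j_r}+1$ frames. Since $\theta_r\le SW_{j_r}/T$ and $J\le S$,
\begin{equation}\label{eq:frames}
\sum_r\theta_rf_r\le S+J\le2S.
\end{equation}

\emph{Migrations.} There are at most $J$ phase boundaries, and each moves $p$ by at most $1$. With \eqref{eq:bench}, the total movement of $p$ is $D\le\sum_rM_r^p+9S$. The number $Y$ of selected segments that are used is a sum of independent Bernoulli variables, and
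\[
\Ex Y=\sum_r\theta_r(M_r^\pi+f_r)\le\sum_r\theta_rM_r^\pi+2S.
\]
Also $\Ex(8/7)^{2Y}\le\exp(\frac{15}{49}\Ex Y)\le2^{\Ex Y}$. The service migrates only when the anchor does or when a selected segment starts or ends. Thus $E(x)\le E(a)+2Y$, where $a$ and $Y$ are independent. By Lemma~\ref{lem:round} and \eqref{eq:Qsum},
\[
\Ex(8/7)^{E(x)}\le2^{4D+1+\Ex Y}\le2^{2327S}.
\]
Since $(8/7)^6>2$, Markov's inequality gives $\Pr[E(x)>2^{14}S]\le4^{-S}$.

\emph{The cap.} The cap changes the schedule only on this event, so it adds at most $4^{-S}T$ to the expected latency. As $\mu\ge1/S\ge2^{-S}$ and $J\le S$, this is at most $R\le\mu T$.
\end{proof}

\section{LIMITS OF PREDICTIVE SERVICE PLACEMENT}
We now show that no algorithm can make essentially better use of the predictor.

\begin{theorem}\label{thm:low}
Assume unit migration costs, $k\le S\le T/4$ and $W\le kT/(2S)$. If an online algorithm satisfies $\Ex E(x)\le S/1024$ on every admissible instance, then its regret is at least $R(S)/64$ on some admissible instance.
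\end{theorem}

The condition on $W$ holds for all large $T$ when the predictor's range is fixed and $k$ and $S$ are proportional to $T$, which is the long-term regime of \cite{MZC}. Some such condition is needed. With exact forecasts over $kT/S$ slots, following the best $k$-migration schedule in each frame gives regret at most zero with $O(S)$ migrations.

\subsection{Instances with Rising Stakes}
The \emph{gain} of node $i$ in slot $t$ is $1/2-H_i(t)$. A slot is \emph{neutral} if all its latencies and all forecasts of it equal $1/2$. A \emph{stage of level $j$} consists of at least $W_j$ neutral slots, followed by \emph{active} slots in which every gain is $\pm2^{-j}$. The forecasts of an active slot are exact at leads $w<W_j$ and equal $1/2$ at leads $w\ge W_j$.

Since $\delta_w\ge2^{-j}$ for $w\ge W_j$, any sequence of stages followed by neutral slots is admissible. It even obeys the error bounds slot by slot. Nothing revealed before a stage starts distinguishes it from a run of neutral slots.

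\begin{lemma}\label{lem:ladder}
Consider $m\ge1$ independent random stages with fixed lengths that sum to at most $T$. Let $g_1\ge\dots\ge g_m>0$ satisfy $\sum_ig_i\ge S/16$, and let $A_1,\dots,A_m>0$ satisfy $A_{i+1}\ge2A_i$. Suppose the following hold in each stage $i$.
\begin{enumerate}
\item[(a)] Every fixed node has expected gain $0$. Some schedule with at most $k$ migrations, depending only on this stage, has expected gain at least $A_i/2$.
\item[(b)] An online algorithm that makes $s$ expected migrations inside the stage has expected gain at most $8A_is/g_i$ in it.
\end{enumerate}
Then an algorithm as in Theorem~\ref{thm:low} has regret at least $A_1/4$ on some admissible instance.
\end{lemma}
\begin{proof}
Let $\mathcal I_r$ consist of stages $1,\dots,r$ followed by neutral slots. Up to the end of stage $i$, the algorithm sees the same input on all $\mathcal I_r$ with $r\ge i$. Let $s_i$ be its expected number of migrations inside stage $i$ on these instances. The budget on $\mathcal I_m$ gives $\sum_is_i\le S/1024$.

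On $\mathcal I_r$, take the schedule from (a) for stage $r$ and keep it constant before and after that stage. By independence, its expected gain in the earlier stages is $0$. The expected regret on $\mathcal I_r$ is therefore at least
\[
\frac{A_r}2-\sum_{i\le r}\frac{8A_is_i}{g_i}\ge A_r\Big(\frac12-\rho_r\Big),\qquad\rho_r=8\sum_{i\le r}2^{i-r}\frac{s_i}{g_i}.
\]
As $g_r\le g_i$ for $r\ge i$, we have $\sum_rg_r\rho_r\le16\sum_is_i\le S/64\le\frac14\sum_rg_r$. So $\rho_r\le1/4$ for some $r$, and some realization of $\mathcal I_r$ has regret at least $A_r/4\ge A_1/4$.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
By Lemma~\ref{lem:ladder}, it suffices to construct stages with $A_1\ge R/16$. The two cases correspond to the two constraints in \eqref{eq:J2}.

\emph{Case 1: $S\le4k(J+1)$.} Put
\[
m=\lceil S/(8k)\rceil\le S/k,\qquad\kappa=2\lceil k/2\rceil\le2k,\qquad b=\lfloor T/(2m\kappa)\rfloor.
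\]
Then $b\ge1$, because $2m\kappa\le4S\le T$. Stage $i$ has level $m+1-i$, so its amplitude is $\sigma=2^{i-m-1}$. It has $W$ neutral slots and then $\kappa$ blocks of $b$ slots. The total length is $mW+m\kappa b\le T$. Let $\xi_t=1$ in odd blocks and $\xi_t=-1$ in even blocks. Node $1$ has gain $\sigma\xi_t$, and all other nodes have gain $-\sigma\xi_t$.

Take $g_i=\kappa$ and $A_i=\sigma\kappa b$. Then $\sum_ig_i\ge S/8$. A fixed node gains $0$, and $\kappa-1\le k$ migrations suffice to gain $A_i$, so (a) holds. The partial sums of $\xi_t$ lie in $[0,b]$ and end at $0$. By summation by parts, a schedule with $s$ migrations gains at most $2\sigma bs=2A_is/g_i$, so (b) holds. Since $2m\le2^m$ and $m\le(J+2)/2$,
\[
A_1=2^{-m}\kappa b\ge\frac{2^{-m}T}{4m}\ge\frac{4^{-m}T}2\ge\frac{2^{-J}T}8\ge\frac R8.
\]

\emph{Case 2: $S>4k(J+1)$.} Now $J+1$ violates the second constraint in \eqref{eq:J2}. So the set $\mathcal J=\{j\le J+1:n_j>S\}$ satisfies $K\sum_{j\in\mathcal J}n_j>S^2$. Put $S_0=\lfloor S/4\rfloor\ge S/8$ and $h=\min\{K,S_0\}\ge\mu S/8$. For $j\in\mathcal J$ define
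\[
q_j=\big\lfloor\min\{n_j/S,\ S_0/h\}\big\rfloor\ge1,\qquad g(j)=hq_j\le S_0,\qquad A(j)=2^{-j}Th/S.
\]
We claim that $\sum_{j\in\mathcal J}g(j)\ge S_0/2$. If $S_0/h$ attains the minimum for some $j$, then already $g(j)\ge S_0/2$. Otherwise $S_0/h>1$, so $h=K$ and $g(j)\ge Kn_j/(2S)$ for all $j\in\mathcal J$. The sum then exceeds $S/2$.

Choose a subset of $\mathcal J$ on which the $g(j)$ sum to a value in $[S_0/2,S_0]$. To do so, take one element with $g(j)\ge S_0/2$ if there is one, and otherwise add elements until the sum reaches $S_0/2$. We use one stage for each chosen level, in order of decreasing $j$. Along this order $g(j)$ is nonincreasing and $A(j)$ at least doubles. The $g(j)$ sum to at least $S/16$, and the first $A(j)$ is at least $2^{-J-1}T\mu/8=R/16$.

To build the stage of level $j$, write $q=q_j$, $\sigma=2^{-j}$ and $b=\lceil T/(Sq)\rceil$. Since $T/(Sq)\ge W_j\ge1$, we have $W_j\le b\le2T/(Sq)$. The stage consists of blocks of $b$ slots: one neutral block, and then $h$ \emph{rounds} of $q^2$ active blocks each. Its length is at most $2hq^2b\le4Tg(j)/S$, so all the stages fit in $T$ slots.

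Let $\ell=\lfloor\log_2N\rfloor$. Give each node a label in $\{\pm1\}^\ell$ so that every label is used. The rounds use the coordinates $1,\dots,\ell$ cyclically. Each active block has an independent uniform sign $\xi$. In every slot of the block, a node gains $\sigma\xi$ times the current coordinate of its label.

A fixed node has expected gain $0$. Since $h\le k\ell$, the rounds form at most $k$ groups of at most $\ell$ consecutive rounds. In each group, some node's label agrees with the sign of the sum of the $\xi$'s in every round. Following these nodes takes at most $k-1$ migrations. A sum $X$ of $q^2$ independent signs satisfies $\Ex|X|\ge(\Ex X^2)^{3/2}(\Ex X^4)^{-1/2}\ge q/2$ by H\"older's inequality. The expected gain of this schedule is thus at least $\sigma bhq/2\ge A(j)/2$. This proves (a).

For (b), fix an active block, and let $i$ be the algorithm's node in the first slot of the preceding block. Because $b\ge W_j$, the sign of the active block has not been revealed at that time. So staying at $i$ has expected gain $0$ in it. The algorithm gains more than this only if it migrates within these two blocks, and then by at most $2\sigma b$. Each migration is counted for at most two active blocks. The expected gain is therefore at most $4\sigma bs\le8A(j)s/g(j)$.
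\end{proof}

\section{EXTENSION WITH METRIC MIGRATION COSTS}
Now let $P$ be any metric on the nodes with diameter $1$. The benchmark is the best schedule of migration cost at most $k$. We use two published results, in which $C_1$ is a universal constant.
\begin{itemize}
\item By \cite{FRT}, there is a random ultrametric $P'\ge P$ with $\Ex P'\le(C_1\log N)P$. Truncating at $1$, we may assume that its diameter is $1$.
\item By \cite[Theorem 1.3]{CL}, every $N$-point ultrametric of diameter $1$ has a randomized online algorithm with the following guarantees for nonnegative costs seen before acting. Its expected service cost $\mathsf S$ is at most the service cost plus the movement of any schedule with the same starting point. Its expected movement is at most $(C_1\log N)(\mathsf S+1)$.
\end{itemize}

\begin{theorem}\label{thm:metric}
There is a universal constant $C_2$ with the following property. Define $R(S)$ by \eqref{eq:J} with $K=\lceil C_2k\log^2N\rceil$. For every metric of diameter $1$, every error profile and all integers $k,S\ge1$, some online algorithm has $\Ex E(x)\le600S$ on every instance and regret at most $3R(S)$ on every admissible instance.
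\end{theorem}
\begin{proof}
Put $\gamma=C_1\log N$. For a learner with rate $\beta$, sample $P'$ and run the algorithm of \cite{CL} on the costs $\beta c(t)/\gamma$. Call its path $a$. A schedule $u$ with $E_I(u)\le k$ has expected $P'$-movement at most $\gamma k+1$, including the move to its first node. Hence
\[
\beta\,\Ex\sum_{t\in I}c_{a_t}(t)\le\beta\sum_{t\in I}c_{u_t}(t)+\gamma(\gamma k+1),\qquad
\Ex E_I(a)\le\beta\,\Ex\sum_{t\in I}c_{a_t}(t)+\gamma.
\]
For large enough $C_2$ we have $K\ge k$, and both bounds of Lemma~\ref{lem:learn} hold with $d_t$ redefined as $\Ex P_{a_{t-1}a_t}$. This quantity lies in $[0,1]$ and is determined by the costs seen so far.

Run \textbf{RPSP} with this $a$ as the anchor, with no cap, and with one selection coin per frame instead of one per segment. Wherever $p$ was held constant, the anchor stays in place. Lemma~\ref{lem:plan} used only $P\le1$. The properties of $\phi$ hold for any metric of diameter $1$. Applying \eqref{eq:parts} to each sample path of $a$ and taking expectations therefore proves Lemma~\ref{lem:phase} as before. So the regret bound $3R$ and the estimates \eqref{eq:bench}, \eqref{eq:Qsum} and \eqref{eq:frames} are unchanged.

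The expected migration cost is at most $\sum_rQ_r$ for the anchor and the plans, $2\sum_r\theta_rf_r$ for entering and leaving selected frames, $J$ for phase boundaries, and $8S$ for the final phase. The total is at most $585S$.
\end{proof}
We do not claim a matching lower bound for a general metric.

\section{PERFORMANCE EVALUATION}
We return to unit costs and evaluate the bounds analytically.

\subsection{Exact Forecasts over a Window}
Let $\delta_w=0$ for $w<W$ and $\delta_w=1/2$ otherwise, so that $W_j=W$ for all $j$.

\begin{corollary}\label{cor:exact}
There is a universal constant $C$ such that, for this profile and every integer $B$ with $CK\le B\le T/(CW)$,
\[
\frac1C\,\frac{KT}B\,2^{-CW/W^*}\le\mathrm{Reg}^*(B)\le C\,\frac{KT}B\,2^{-W/(CW^*)},\qquad W^*=\frac{KT}{B^2}.
\]
For $k=1$, the same bounds hold for the regret against the best fixed node.
\end{corollary}
\begin{proof}
If $K\le S<T/W$, then $S^2W/(KT)<S/k$. Hence $J=\lfloor S^2W/(KT)\rfloor$ and $R(S)=(KT/S)2^{-J}$. Apply Theorem~\ref{thm:up} with $S=\lfloor2^{-14}B\rfloor$ and Theorem~\ref{thm:low} with $S=2^{10}B$. For large $C$ the latter choice has $S>8k$ and $J\le S/(8k)$. So Case 2 of the proof applies, and its schedule makes at most $k-1$ migrations.
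\end{proof}

For example, take $N=2$, $k=1$ and $B=T^{1/3}$, with $T$ large. Every window $W\le T^{1/3}$ leaves regret $\Theta(T^{2/3})$. A window of $O(T^{1/3}\log T)$ slots brings the regret below $1/T$.

\subsection{Errors that Grow with the Lead}
Let $\delta_w=\min\{1/2,(w/\tau)^\alpha\}$ with $\alpha>0$ and $0<\tau\le T$. Then $W_j=\lceil v_j\rceil$, where $v_j=\tau2^{-j/\alpha}$. Assume $K\le S$ and $w^*:=KT/S^2\ge2$. By summing a geometric series, the second condition in \eqref{eq:J} holds if $v_m\ge w^*/(1-2^{-1/\alpha})$. It fails for $m\ge1$ if $v_m<w^*/2$, since then $W_m<w^*\le T/S$. Therefore, with constants depending only on $\alpha$,
\[
R(S)=\Theta\Big(\frac{KT}S\max\big\{2^{-S/k},\ \min\{1,(w^*/\tau)^\alpha\}\big\}\Big).
\]
Down to the floor $2^{-S/k}$, such a predictor multiplies the regret by its error at the single lead $w^*$.

\subsection{Comparison with Deterministic Algorithms}
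The algorithms of \cite{MZC} are deterministic. Such algorithms are limited by the error at a much longer lead.

\begin{theorem}\label{thm:det}
Let $1\le B\le T/8$ and $b=\lfloor T/(8B)\rfloor$. For every deterministic online algorithm there is an admissible instance on which it either migrates more than $B$ times or has regret at least $\delta_bT/4$ against the best fixed node.
\end{theorem}
\begin{proof}
Cut time into blocks of $b$ slots. The first block and any leftover slots are neutral. In each other block, give gain $-\delta_b$ to the node that the algorithm occupied in the first slot of the preceding block, and gain $\delta_b$ to all other nodes. Forecasts are exact at leads below $b$ and equal $1/2$ otherwise. Each penalized node is determined before anything about its block is revealed, so this defines an admissible instance.

The average node has nonnegative gain, and hence so does the best fixed node. There are at least $T-2b\ge3T/4$ non-neutral slots. The algorithm gains $-\delta_b$ in each of them, except in at most two blocks per migration. With at most $B$ migrations its gain is at most $-\frac34\delta_bT+4\delta_bbB\le-\delta_bT/4$.
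\end{proof}

In the example after Corollary~\ref{cor:exact}, a deterministic algorithm that respects the budget has worst-case regret at least $T/8$ for every $W\le T^{2/3}/8$.

\section{CONCLUSION}
For unit migration costs, and under the conditions of Theorem~\ref{thm:low}, formula \eqref{eq:J} gives the minimax regret of budgeted service placement for any error profile, up to constant factors in regret and budget. It is attained by a slowly moving anchor that follows shortest-path plans on randomly selected segments and uses coarser forecasts as the migration price rises. The constants are large, and we have not tested the algorithm on mobility traces. Sharp constants, unknown error profiles, and matching lower bounds for a given metric are left open.

\end{document}
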